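# Optimal Tests for the Order of a Population Spectral Distribution under a Fourth Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the sample size needed to test whether a $p\times p$ covariance matrix has at most $k$ distinct eigenvalues. The alternative is that its Population Spectral Distribution (PSD) lies at quadratic Wasserstein distance at least $\varepsilon$ from every distribution with at most $k$ atoms. With $r=\min(k,\lceil\log p\rceil)$, the answer is $p^{1-1/r}/(r\varepsilon)^2$, up to constants free of $p$, $k$ and $\varepsilon$. This holds for large $p$, for $2\le k\le p/4$, and for $\varepsilon$ at most a constant multiple of $r^{1/2}k^{-3/2}$. The lower bound is proved for Gaussian data. The matching test needs only independent, identically distributed observations whose one-dimensional projections obey a known fourth moment bound, and its level is valid in finite samples. For fixed $k$, the same test attains the optimal local rate near each PSD of order at most $k$ with atoms in $(0,1)$, provided that $p\to\infty$ and this rate tends to zero.

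**Keywords** Bias reduction • Covariance matrix • High-dimension • Minimax testing • Order of a distribution • Population spectral distribution • Zonal polynomials

## 1 Introduction

Sample eigenvalues describe a $p\times p$ covariance matrix $\Sigma_p$ poorly unless the sample size $n$ is much larger than $p$. Many methods have therefore been developed to recover the Population Spectral Distribution (PSD) $H_p$, the empirical distribution of the eigenvalues of $\Sigma_p$, see [1, 5, 10, 12, 16]. Several of them use the model

$$H_p=w_1\delta_{a_1}+\cdots+w_k\delta_{a_k}, \tag{1}$$

and need a bound on the number of atoms. This number is called the order of $H_p$ and is written $\operatorname{ord}(H_p)$.

Chen et al. [3] select the order by cross-validation. Qin and Li [20] test it with a Hankel determinant of estimated moments, and in [21] they extend the test to every fixed order by reducing the bias of the moment estimators. The calibration in [21] assumes that $p/n$ has a positive finite limit and that the data are linear transforms of independent variables with fourth moment 3. Its limiting variance vanishes when the true order is below the tested one, and consistency is proved against fixed limiting alternatives. These results leave open which departures from (1) can be detected, and from how many observations.

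In this paper we answer that question. Let

$$d_k(H)=\min_{a_1,\dots,a_k}\Big(\int\min_i(t-a_i)^2\,dH(t)\Big)^{1/2}.$$

This is the distance, in the Wasserstein metric $W_2$, from $H$ to the distributions of order at most $k$. Equivalently, $\sqrt p\,d_k(H_p)$ is the Frobenius distance from $\Sigma_p$ to the symmetric matrices with at most $k$ distinct eigenvalues. We consider

$$\mathcal H_0:\operatorname{ord}(H_p)\le k\qquad\text{versus}\qquad\mathcal H_1:d_k(H_p)\ge\varepsilon. \tag{2}$$

Suppose that every unit projection of an observation has fourth moment at most 3. We show that the sample size required for (2) is

$$n\asymp\frac{p^{1-1/r}}{r^2\varepsilon^2},\qquad r=\min(k,\lceil\log p\rceil), \tag{3}$$

uniformly over large $p$, $2\le k\le p/4$ and $\varepsilon\le r^{1/2}k^{-3/2}/800$. For $k\le\log p$ this is the whole meaningful range of $\varepsilon$ up to a constant, since $d_k(H_p)\le\|\Sigma_p\|/(2k)$. The rate is unchanged if the data are known to be Gaussian. In particular, dependent coordinates and heavy tails cost only a constant, even where the Marčenko–Pastur equation fails [6].

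The closest optimality theory concerns order one. Cai and Ma [2] find the rate $n\asymp\varepsilon^{-2}$ for testing $\Sigma_p=I$ with Gaussian data and bounded $p/n$; see also [4, 19]. We know of no minimax rate for (2) with $k\ge2$. The exponent $1-1/k$ is suggested by the cycle estimators of Kong and Valiant [10] and Li et al. [13], which estimate a fixed $j$th moment from $O(p^{1-2/j})$ observations generated by independent components. The variance bound in [10] has constants that grow faster than exponentially in $j$, which is too fast for (3). Our local rates are analogous to those for finite mixtures in [8], and test functions vanishing at the atoms are used for mixtures in [23].

The proof rests on two lemmas. Lemma 1 shows that different cycles through the same observations are nearly uncorrelated under a fourth moment bound alone. Lemma 3 bounds the total variation distance between two randomly rotated Gaussian samples through the *differences* of their spectral moments. Moment matching under random rotations has recently been used for quantum states [7] and for matrix-vector queries [17].

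Section 2 constructs the estimator, and Sect. 3 gives the test. Global and local optimality are established in Sect. 4. Remarks follow in Sect. 5, and Sect. 6 contains the proofs.

## 2 Bias-Reduced Estimation of the Characteristic Function of a PSD

We use a single assumption.

**Assumption (a)** The vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, $p\ge3$, are i.i.d. with mean zero and covariance matrix $\Sigma_p$. For a known $K$, we have $E(u'\mathbf x_1)^4\le K$ for all unit vectors $u$.

It implies $\|\Sigma_p\|\le\sqrt K$. It holds with $K=3$ for Gaussian data with $\|\Sigma_p\|\le1$.

Fix $\alpha\in(0,1)$ and set

$$c_n=p/n,\quad N=\lfloor n/2\rfloor,\quad M=\lceil\log_2p\rceil,\quad\eta=C_0\sqrt{Kc_n},\quad\tau=\frac{1+\sqrt{24/\alpha}}{p},$$

where $C_0$ is a sufficiently large constant depending only on $\alpha$. In this section we suppose $N\ge2M$.

The last $N$ observations give a pilot estimator $A$ of $\Sigma_p$ by the median-of-means method [14]. Let $\nu=\lceil8p\log9+8\log(3/\alpha)\rceil$. If $N<\nu$, put $A=0$. Otherwise form $\nu$ groups of size $\lfloor N/\nu\rfloor$, and let $\mu(u)$ be the median of the group means of $(u'\mathbf x_i)^2$. Take a symmetric $A$ minimizing $\max_u|u'Au-\mu(u)|$, where $u$ runs over a $1/4$-net of the unit sphere with at most $9^p$ points.

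Write $\varphi_H(s)=\int e^{\mathrm ist}dH(t)$. Define $\Lambda_0(s)=p^{-1}\operatorname{tr}e^{\mathrm isA}$ and

$$\Lambda_j(s;Y_1,\dots,Y_j)=\frac{(\mathrm is)^j}{p}\int\operatorname{tr}\big(e^{\mathrm ist_0A}Y_1e^{\mathrm ist_1A}\cdots Y_je^{\mathrm ist_jA}\big)\,dt_1\cdots dt_j .$$

The integral is over the simplex $t_i\ge0$, $t_0+\cdots+t_j=1$, which has volume $1/j!$. Duhamel's formula gives, for symmetric $D$,

$$p^{-1}\operatorname{tr}e^{\mathrm is(A+D)}=\sum_{j\ge0}\Lambda_j(s;D,\dots,D). \tag{4}$$

We take $D=\Sigma_p-A$ and estimate the terms up to order $M$ without bias. With $Y_i=\mathbf x_i\mathbf x_i'-A$, let

$$\hat\varphi(s)=\sum_{j=0}^M\frac1{(N)_j}\sum\nolimits^*\Lambda_j(s;Y_{i_1},\dots,Y_{i_j}). \tag{5}$$

Here $\sum^*$ runs over the $(N)_j=N!/(N-j)!$ ordered tuples of distinct indices in $\{1,\dots,N\}$. Unbiased estimation of a Taylor expansion around a pilot is an established device [9, 22]. When $n\le p$ we have $A=0$, and (5) reduces to $\sum_{j\le M}(\mathrm is)^j\hat\gamma_j/j!$, where $\hat\gamma_j$ is the cycle U-statistic for the $j$th moment of $H_p$.

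The linear part of the error in (5) can be too large for our test. It is harmless, however, because it only moves the atoms of $H_p$. Let $S_N=N^{-1}\sum_{i\le N}\mathbf x_i\mathbf x_i'$. For an eigenvalue $\lambda$ of $\Sigma_p$ with eigenprojection $P_\lambda$, put

$$\xi(\lambda)=\operatorname{tr}\{P_\lambda(S_N-\Sigma_p)\}/\operatorname{tr}P_\lambda .$$

Let $\tilde H$ be the image of $H_p$ under $\lambda\mapsto\lambda+\xi(\lambda)$. Then $\operatorname{ord}(\tilde H)\le\operatorname{ord}(H_p)$. We measure errors in the norm

$$\|g\|_\eta^2=\eta\int|g(s)|^2e^{-2\eta|s|}\,ds .$$

**Theorem 1** *Suppose that Assumption* (a) *holds and $N\ge2M$. Then, with probability at least $1-\alpha$,*

$$\|A-\Sigma_p\|\le\frac\eta8,\qquad\int\xi^2\,dH_p\le\frac{\eta^2}{16p},\qquad\|\hat\varphi-\varphi_{\tilde H}\|_\eta\le\tau. \tag{6}$$

## 3 Test Procedure

Call $k$ *compatible* with the data if there are real numbers $a_1,\dots,a_k$, not necessarily distinct, and a distribution $G$ concentrated on them, such that

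- every eigenvalue of $A$ is within $\eta/2$ of some $a_i$, and
- $\|\hat\varphi-\varphi_G\|_\eta\le\tau$.

Let $\hat k$ be the smallest compatible integer, or $\infty$ if there is none. If $N<2M$, put $\hat k=1$. The test rejects $\mathcal H_0$ in (2) when $\hat k>k$.

With $r$ as in (3), write

$$\varepsilon_k=\frac1r\sqrt{\frac{p^{1-1/r}}{n}} .$$

**Theorem 2** *Suppose that Assumption* (a) *holds. There is a constant $C$, depending only on $\alpha$, such that with probability at least $1-\alpha$ both of the following hold:*

(i) $\hat k\le\operatorname{ord}(H_p)$;

(ii) $d_k(H_p)<C\sqrt K\,\varepsilon_k$ *for every $k$ with* $\max(2,\hat k)\le k\le p$.

*In particular, for $2\le k\le p$, both error probabilities of the test for* (2) *are at most $\alpha$ whenever $n\ge C^2Kp^{1-1/r}/(r\varepsilon)^2$.*

Thus $\hat k$ is a lower confidence bound for the order in every finite sample. Nothing is assumed about the weights of the atoms or the gaps between them. If the true order is $k\ge3$ and $d_{k-1}(H_p)\ge C\sqrt K\varepsilon_{k-1}$, then $\hat k=k$ with probability at least $1-\alpha$.

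## 4 Optimality

The *risk* of a test over a class of populations is the sum of its largest type I and largest type II error probabilities in that class.

### 4.1 Case of Unrestricted PSDs

**Theorem 3** *There are absolute constants $b>0$ and $p_0$ with the following property. Let $p\ge p_0$, $2\le k\le p/4$ and $0<\varepsilon\le r^{1/2}k^{-3/2}/800$. If*

$$n\le b\,\frac{p^{1-1/r}}{r^2\varepsilon^2},$$

*then every test of* (2) *has risk at least $0.9$ over the populations $N(0,\Sigma_p)$ whose eigenvalues lie in $[1/4,1]$.*

Theorems 2 and 3 together prove (3), for any fixed $\alpha<0.45$.

### 4.2 Case of PSDs near a Given Discrete Distribution

The spectra used for Theorem 3 contain a tight cluster of atoms. When some atoms are well separated, smaller departures can be detected, and the test achieves this without being told where those atoms are.

**Theorem 4** *Fix $k\ge2$ and a distribution $H^0$ of order $k_0\le k$ with atoms in $(0,1)$. Put $\ell=k-k_0+1$ and*

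$$\varepsilon^0=\Big\{\frac{c_n^{\ell}(1+c_n)^{k-\ell}}{p}\Big\}^{1/(2\ell)} .$$

*Suppose that $p\to\infty$ and $\varepsilon^0\to0$. There are positive constants $\delta,C,b$, depending only on $k,H^0,K,\alpha$, such that the following hold for large $p$.*

(i) *Under Assumption* (a), *if $W_2(H_p,H^0)\le\delta$ and $d_k(H_p)\ge C\varepsilon^0$, then the test of Sect. 3 rejects with probability at least $1-\alpha$.*

(ii) *Every test of* (2) *with $\varepsilon=b\varepsilon^0$ has risk at least $0.9$ over the Gaussian populations with $\|\Sigma_p\|\le1$ and $W_2(H_p,H^0)\le\delta$.*

For $k_0=k$, the setting in which the null distribution of [21] is nondegenerate, the rate is $\{(1+c_n)^{k-1}/n\}^{1/2}$. The simulations in [21] show a loss of power as $c_n$ grows. Theorem 4 shows that, in the local minimax sense, every test suffers such a loss.

## 5 Conclusions and Remarks

We have found the sample size needed to test the order of a PSD, uniformly in the order and in the dimension, over the range stated in Theorem 3. For fixed $k$ and small fixed $\varepsilon$ it is $p^{1-1/k}$ up to constants. Order two can therefore be tested from about $\sqrt p$ observations, and order three from about $p^{2/3}$. Once $k$ exceeds $\log p$, the requirement stays at $p/(\varepsilon\log p)^2$ for small $\varepsilon$.

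An unknown mean can be removed by using the vectors $(\mathbf x_{2i-1}-\mathbf x_{2i})/\sqrt2$, which at most doubles $K$.

Some questions remain. For $k$ much larger than $\log p$ and $\varepsilon$ between $r^{1/2}k^{-3/2}$ and $1/k$, Theorem 2 applies but we have no matching lower bound. The constants are not sharp, and the bound $K$ must be supplied. Finally, the results concern sample size only, and we do not claim that the test can be computed in polynomial time.

## 6 Proofs

### 6.1 Proof of Theorem 1

Write $Z_i=\mathbf x_i\mathbf x_i'-\Sigma_p$.

**Lemma 1** *Suppose that Assumption* (a) *holds and $2\le m\le M\le N/2$. For nonrandom complex matrices $B_1,\dots,B_m$, let*

$$V=\frac1{(N)_m}\sum\nolimits^*\operatorname{tr}(B_1Z_{i_1}\cdots B_mZ_{i_m}).$$

*Then $E|V|^2\le(CKp/N)^m\prod_j\|B_j\|^2$, with $C$ an absolute constant.*

*Proof* We may assume $\|B_j\|\le1$. Let $\mathbf x,\mathbf y$ be independent observations. Then $E\|\mathbf y\|^4\le Kp^2$, so

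$$\|E\mathbf x^{\otimes4}\|_F^2=E(\mathbf x'\mathbf y)^4\le K^2p^2 .$$

For a unit vector $u$, Hölder's inequality gives

$$\|E\{(u'\mathbf x)\mathbf x^{\otimes3}\}\|_F^2=E\{(u'\mathbf x)(u'\mathbf y)(\mathbf x'\mathbf y)^3\}\le(K^2)^{1/4}(K^2p^2)^{3/4}=K^2p^{3/2}.$$

Regard the tensor $T=E(Z_1\otimes Z_1)=E\mathbf x^{\otimes4}-\Sigma_p\otimes\Sigma_p$ as a linear map from some $j$ of its indices to the other $4-j$. Since $\|\Sigma_p\|\le\sqrt K$ and $\|\Sigma_p\|_F\le\sqrt{Kp}$, its operator norm is at most

$$2Kp\quad(j=0,2,4),\qquad 2Kp^{3/4}\quad(j=1,3). \tag{7}$$

Let $h(i_1,\dots,i_m)$ denote the summand of $V$. Summands with different index sets are orthogonal. Hence

$$E|V|^2=\frac1{(N)_m}\sum_{\sigma}E\big\{h(1,\dots,m)\overline{h(\sigma_1,\dots,\sigma_m)}\big\},$$

where $\sigma$ runs over the permutations of $\{1,\dots,m\}$. Each expectation is a tensor contraction on the union of two cycles on these $m$ vertices. Every vertex carries $T$, every edge carries a matrix of norm at most 1, and there are no loops.

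Contract the vertices one at a time, in any order. At each step, $T$ maps the indices of edges to earlier vertices into the indices of edges to later vertices, and the other open indices are untouched. Call a vertex *odd* if it has an odd number of edges to earlier vertices. By (7), the expectation is at most $(2Kp)^mp^{-o/4}$ in modulus, where $o$ is the number of odd vertices. This settles $m=2$.

Let $m\ge3$, and suppose that the second cycle omits exactly $g$ edges of the first. These edges touch at least $g$ vertices. At each such vertex, the two pairs of neighbours have a symmetric difference of size 2 or 4. Under a uniformly random ordering, the vertex is then odd with probability $1/3$ or $2/5$, respectively. Some ordering therefore has $o\ge g/3$.

Deleting $g\ge1$ edges from the first cycle leaves $g$ paths, possibly single vertices. So at most $\binom mg g!\,2^g\le(2m)^g$ cycles omit exactly $g$ edges. Each cycle comes from $2m$ permutations, and $(N)_m\ge(N/2)^m$. Therefore

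$$E|V|^2\le2m\Big(\frac{4Kp}{N}\Big)^m\sum_{g=0}^m(2mp^{-1/12})^g .$$

The lemma follows because $Mp^{-1/12}$ is bounded. ∎

We first check the pilot. Suppose $N\ge\nu$ and put $t=2\sqrt{2K\nu/N}$. By Chebyshev's inequality, a group mean differs from $u'\Sigma_pu$ by more than $t$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\nu/8}$. Thus, with probability at least $1-\alpha/3$, we have $|u'(A-\Sigma_p)u|\le2t$ on the whole net, and so $\|A-\Sigma_p\|\le4t$. If $N<\nu$, then $\|A-\Sigma_p\|\le\sqrt K\le\sqrt{K\nu/N}$. In either case the first bound in (6) holds for large $C_0$.

Condition on a pilot satisfying this bound. Divide the observations by $\sqrt\eta$, so that $\eta=1$, $\|D\|\le1/8$ and $Kp/N\le3/C_0^2$. Substitute $Y_i=D+Z_i$ in (5), and sort the terms of order $j$ by the number $m$ of positions holding a $Z$.

Fix $m\ge2$ such positions. The matrices between them are products of unitary matrices and, in total, $j-m$ copies of $D$. For large $C_0$, Lemma 1 bounds the $L^2$ norm of this term by $(|s|/8)^j/(p\,j!)$. There are at most $2^j$ choices of positions. All terms with $m\ge2$ therefore sum to at most $e^{|s|/4}/p$ in $L^2$.

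The terms with $m\le1$ depend on the sample only through $\bar Z=S_N-\Sigma_p$. By (4) and its derivative in the direction $\bar Z$, their sum over all $j\ge0$ would be

$$\varphi_{H_p}(s)+\frac{\mathrm is}{p}\operatorname{tr}(e^{\mathrm is\Sigma_p}\bar Z)=\int e^{\mathrm is\lambda}\{1+\mathrm is\xi(\lambda)\}\,dH_p(\lambda). \tag{8}$$

For any matrix $B$, we have $E|p^{-1}\operatorname{tr}B\bar Z|^2\le K\|B\|^2/N\le\|B\|^2/64$. Truncation at $M$ thus costs, in $L^2$, at most

$$\sum_{j>M}(j+1)\frac{(|s|/8)^j}{j!}\le2^{-M}e^{|s|/2}\le\frac{e^{|s|/2}}p .$$

Let $R(s)$ be the difference between $\hat\varphi(s)$ and (8). We have shown that $E|R(s)|^2\le4e^{|s|}/p^2$, so $E\|R\|_\eta^2\le8/p^2$. By Markov's inequality, $\|R\|_\eta\le\sqrt{24/\alpha}/p$ with probability at least $1-\alpha/3$.

Each $\xi(\lambda)$ is an average of terms $u'\bar Zu$ with unit vectors $u$, so $E\xi(\lambda)^2\le K/N$. For large $C_0$, the second bound in (6) therefore holds with probability at least $1-\alpha/3$. On that event, (8) differs from $\varphi_{\tilde H}(s)$ by at most $s^2/(32p)$, a function of norm less than $1/p$. This gives the third bound. ∎

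### 6.2 Proof of Theorem 2

**Lemma 2** *Let $2\le k\le p$, and let $G$ be concentrated on $a_1,\dots,a_k$. Let $H$ be supported within distance $\eta$ of these points, with $\|\varphi_H-\varphi_G\|_\eta\le2\tau$. Then, with constants depending only on $\alpha$,*

$$\int f\,dH\le\frac{C_1k}p,\qquad\text{where }f(t)=\prod_{i=1}^k\frac{(t-a_i)^2}{(t-a_i)^2+4\eta^2}, \tag{9}$$

*and $d_k(H)\le C\eta\,p^{-1/(2r)}/r$.*

*Proof* By scaling, take $\eta=1$. Write $\Delta(t)=\min_i|t-a_i|$.

*Proof of* (9). On the strip $|\operatorname{Im}z|\le1$, every factor of $f$ is analytic and has modulus at most 1. Hence

$$|1-f(z)|\le\sum_i\frac4{(\operatorname{Re}z-a_i)^2+3}.$$

Let $F$ be the Fourier transform of $1-f$. Shifting the line of integration to $\operatorname{Im}z=\pm1$ and applying Plancherel's theorem gives $\int|F(s)|^2e^{2|s|}ds\le Ck^2$. Since $\int f\,dG=0$, Fourier inversion and the Cauchy–Schwarz inequality yield (9).

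*A bound for small $k$.* Put $u=(C_1k/p)^{1/(2k)}$, so that $u\le C_2p^{-1/(2k)}$. Suppose $13u\le1$, and let $h=13u/k$. We use the covering argument from Cartan's lemma [11].

Let $\mathcal C$ be the set of $t$ for which, for some integer $j=j(t)\ge1$, the interval $[t-jh,t+jh]$ contains at least $j$ of the $a_i$, counted with repetition. Every $a_i$ lies in $\mathcal C$. Select disjoint intervals of this kind greedily, always taking the largest available $j$. Their centres $t_l$ and indices $j_l$ satisfy $\sum_lj_l\le k$, and the intervals $[t_l-2j_lh,t_l+2j_lh]$ cover $\mathcal C$.

Cut the $l$th covering interval into $j_l$ equal pieces. The midpoints form a set of at most $k$ points, within $2h$ of every point of $\mathcal C$. Any other $t$ is within $2h+\Delta(t)$ of this set.

If $t\notin\mathcal C$, the $j$th nearest $a_i$ is farther than $jh$ from $t$, and $jh\le1$. Hence

$$f(t)\ge(k!)^2(h^2/5)^k\ge(2u)^{2k}.$$

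On the support of $H$ we also have $\Delta^2\le5f^{1/k}$. By (9),

$$\int_{\mathcal C^c}\Delta^2dH\le5(2u)^{2-2k}\int f\,dH\le5\cdot4^{1-k}u^2 .$$

It follows that

$$d_k(H)\le2h+\sqrt5\,2^{1-k}u\le29u/k. \tag{10}$$

*A bound for all $k$.* Let $Y$ have density proportional to $(\sin(t/4)/t)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $g=\min(\Delta,1)^2$ and $g_h(t)=Eg(t+hY)$, now with $h=4/\log p$.

Since $\sqrt g$ is 1-Lipschitz, $g\le2g_h+Ch^2$ everywhere and $g_h(a_i)\le Ch^2$. The function $1-g_h$ has $L^2$ norm at most $\sqrt{2k}$, and its Fourier transform vanishes for $|s|>1/h$. Therefore

$$\Big|\int g_h\,d(H-G)\Big|\le C\sqrt k\,e^{1/h}\tau\le Cp^{-1/4}.$$

Thus $d_k(H)^2\le\int g\,dH\le C/\log^2p$.

If $k=r$ and $13u\le1$, the lemma follows from (10). In all other cases $p^{-1/(2r)}$ is bounded below by a positive constant, and the last bound suffices. ∎

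If $N<2M$, then $\hat k=1$ and (i) is trivial. Also $\varepsilon_k\ge p^{1/4}/(k\sqrt{4M})$ for $k\ge2$, so (ii) follows from $d_k(H_p)\le\sqrt K/(2k)$.

Otherwise, work on the event (6). Every atom of $H_p$ has mass at least $1/p$, so $|\xi|\le\eta/4$ on its support. By Weyl's inequality, the spectrum of $A$ and the support of $\tilde H$ are within Hausdorff distance $3\eta/8$. Taking $G=\tilde H$ shows that $\operatorname{ord}(H_p)$ is compatible, which proves (i).

Any $k\ge\max(2,\hat k)$ is compatible, with some points $a_i$ and some $G$. The support of $\tilde H$ is then within $7\eta/8$ of the $a_i$, and $\|\varphi_{\tilde H}-\varphi_G\|_\eta\le2\tau$. Lemma 2 gives

$$d_k(H_p)\le d_k(\tilde H)+W_2(\tilde H,H_p)\le\frac{C\eta\,p^{-1/(2r)}}r+\frac{\eta}{4\sqrt p}.$$

Since $2\le r\le\lceil\log p\rceil$, the second term is at most a constant times the first. The first is a constant times $\sqrt K\varepsilon_k$, which proves (ii). ∎

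### 6.3 Proof of Theorem 3

For a vector $\lambda$ of positive numbers, let $Q(\lambda)$ be the law of $n$ vectors that, given a Haar orthogonal matrix $U$, are i.i.d. $N(0,U\operatorname{diag}(\lambda)U')$. Write $\pi_j(\theta)=\sum_i\theta_i^j$ and $\pi(\theta)=(\pi_j(\theta))_{j\ge1}$.

**Lemma 3** *Let $\theta,\theta'\in[-\rho,\rho]^m$, $v=\pi(\theta')-\pi(\theta)$ and $\sigma>0$. Suppose that $\lambda$ contains the block $\sigma(1+\theta)$ and $q$ further entries equal to $\sigma$. Let $\lambda'$ be obtained by replacing the block with $\sigma(1+\theta')$. If $\rho^2\max(1,en/q)\le\zeta^4$ with $0<\zeta<1$, and $1\le J\le\min(n,q)$, then*

$$\|Q(\lambda)-Q(\lambda')\|_{L^1}\le\Big[\exp\Big\{\sum_{j=1}^J\frac{v_j^2}{2j}\Big(\frac{3en}q\Big)^j\Big\}-1\Big]^{1/2}+\frac{(J+2)\zeta^J}{(1-\zeta)^{4m^2}} . \tag{11}$$

*Proof* Rescaling the data, appending independent Gaussian coordinates and applying an independent rotation cannot increase the distance. We may therefore take $\sigma=1$ and assume that $\lambda$ has exactly $q+m$ entries.

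*Step 1: expansion of the likelihood ratio.* We use standard facts on zonal polynomials $C_\kappa$, see [18, Chap. 7] and [15, Chap. VII]. For a partition $\kappa$ of $l$, put $[x]_\kappa=\prod_{(i,j)\in\kappa}\{x-(i-1)/2+j-1\}$. For $d\times d$ matrices, with $\|X\|<1$ in the first identity and $X,Y$ symmetric in the second,

$$\det(I-X)^{-x}=\sum_l\sum_{\kappa\vdash l}\frac{[x]_\kappa C_\kappa(X)}{l!},\qquad\int C_\kappa(XUYU')\,dU=\frac{C_\kappa(X)C_\kappa(Y)}{C_\kappa(I_d)}. \tag{12}$$

Here $\kappa$ has at most $d$ parts, and these $C_\kappa$ form a basis of the symmetric polynomials in $d$ variables. Moreover $C_\kappa(I_d)=z_\kappa[d/2]_\kappa$, where $z_\kappa>0$ does not depend on $d$.

Each $C_\kappa$ is a polynomial in the power sums, with coefficients free of $d$. Let $C_\kappa\langle w\rangle$ be its value when the power sums are replaced by an arbitrary complex sequence $w$. The Cauchy identity states that

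$$\sum_{\kappa\vdash l}\frac{|C_\kappa\langle w\rangle|^2}{l!\,z_\kappa}=[t^l]\exp\Big(\sum_{j\ge1}\frac{|w_j|^2t^j}{2j}\Big), \tag{13}$$

where $[t^l]$ extracts a coefficient.

For $a\in(-1,1)^d$, let $L^d_a$ be the density of $Q(1+a)$ with respect to the standard Gaussian law on $\mathbb R^{d\times n}$. All norms below refer to that law. A Gaussian integral gives

$$\langle L_a^d,L_{a'}^d\rangle=\int\det\{I-\operatorname{diag}(a)U\operatorname{diag}(a')U'\}^{-n/2}dU .$$

Under covariance $I+\Theta$, the Hermite generating function $\exp(\operatorname{tr}T'X-\|T\|_F^2/2)$ has mean $\exp(\operatorname{tr}T'\Theta T/2)$. So $L_a^d$ has only even Hermite components, and its component of degree $2l$ is a symmetric homogeneous polynomial of degree $l$ in $a$. We may write this component as $\Psi_l^d(\pi(a))$, where

$$\Psi_l^d(w)=\sum_\kappa C_\kappa\langle w\rangle\,e^d_\kappa$$

and $\kappa$ runs over the partitions of $l$ with at most $d$ parts. Comparison with (12) shows that the functions $e_\kappa^d$ are orthogonal, with

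$$\|e^d_\kappa\|_2^2=\frac{\omega_\kappa}{l!\,z_\kappa},\qquad\omega_\kappa=\prod_{(i,j)\in\kappa}\frac{n-i+2j-1}{d-i+2j-1}.$$

If $\kappa$ has more than $n$ parts, then $\omega_\kappa=0$. Otherwise each factor is at most 1 when $n\le d$, and at most $n/(d-i+1)$ when $n>d$. If $l\le n$, each factor is at most $3n/(d-i+1)$. Applying $\prod_{i\le h}(d-i+1)\ge(d/e)^h$ to each column of $\kappa$ gives

$$\omega_\kappa\le\max(1,en/d)^l\ \text{ for all }l,\qquad\omega_\kappa\le(3en/d)^l\ \text{ for }l\le n. \tag{14}$$

*Step 2: a signed density with power sums $v$.* Put $d=q+m$. Let $\Pi$ be the operator that averages a function on $\mathbb R^{d\times n}$ over left rotations. It is a contraction in $L^1$ and $L^2$, and it preserves Hermite degree. For $a\in(-1,1)^q$, we have $\Pi(L_a^q\otimes L_\theta^m)=L^d_{(a,\theta)}$.

Write $s\circ w=(s^jw_j)_{j\ge1}$. Separating the degrees in $a$ and $\theta$ gives, for $w=\pi(a)$,

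$$\Pi\{\Psi_j^q(w)\otimes\Psi_i^m(\pi(\theta))\}=[s^j]\,\Psi^d_{i+j}(s\circ w+\pi(\theta)). \tag{15}$$

Both sides are polynomials in $w_1,\dots,w_j$. For $j\le q$, the power sums $\pi_1(a),\dots,\pi_j(a)$ are algebraically independent. So for $j\le q$, (15) holds for every sequence $w$. We apply it to $w=v$, although $v$ need not come from any spectrum.

Define

$$F=\sum_{j=0}^J\Psi_j^q(v),\qquad\tilde L=\Pi(F\otimes L_\theta^m).$$

Since $L_\theta^m$ is a probability density,

$$\|\tilde L-L^d_{(0,\theta)}\|_1\le\|(F-1)\otimes L_\theta^m\|_1=\|F-1\|_1\le\|F-1\|_2 .$$

By (13) and the second bound in (14), this is at most the first term of (11).

*Step 3: comparison with $\theta'$.* By (15), the component of $\tilde L$ of degree $2l$ is

$$\sum_{j\le\min(l,J)}[s^j]\,\Psi_l^d(s\circ v+\pi(\theta)).$$

For $l\le J$ this equals $\Psi_l^d(\pi(\theta'))$, the corresponding component of $L^d_{(0,\theta')}$. Cauchy's coefficient estimate therefore gives

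$$\|\tilde L-L^d_{(0,\theta')}\|_2\le(J+2)\sum_{l>J}\max_{|s|=1}\|\Psi_l^d(s\circ v+\pi(\theta))\|_2 .$$

For $|s|=1$ we have $|s^jv_j+\pi_j(\theta)|\le3m\rho^j$. By (13) and (14), the square of the $l$th maximum is at most

$$\zeta^{4l}\,[t^l](1-t)^{-9m^2/2}\le\zeta^{2l}(1-\zeta^2)^{-9m^2/2}.$$

Taking square roots and summing gives the second term of (11). ∎

We now construct two spectra. Put $\rho=200r\varepsilon$, so that $\rho\le1/4$. A test may discard observations, so it suffices to treat $n=\lfloor p^{1-1/r}/(100\rho^2)\rfloor$.

We use Chebyshev nodes, a familiar source of matching moments [10]. For $j=1,\dots,2r$, let

$$\theta_j=\frac\rho2\Big\{\cos\frac{(2j-1)\pi}{2r}-\cos\frac\pi{2r}\Big\},\qquad\theta'_j=\frac\rho2\Big\{\cos\frac{j\pi}r-\cos\frac\pi{2r}\Big\}.$$

An equally spaced rule with $2r$ nodes integrates trigonometric polynomials of degree below $2r$ exactly. Hence $v_j=0$ for $j<2r$. The vector $\theta$ takes $r$ distinct values, one of which is 0.

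Let $B=\lfloor p/(16r)\rfloor$. The null spectrum $\lambda$ consists of

- $2B$ copies of the block $(1+\theta)/2$;
- the values $3/4+j/(4k)$, $1\le j\le k-r$, each repeated $\lfloor p/(4k)\rfloor$ times;
- the value $1/2$ in the remaining $q\ge p/2$ places.

It has order $k$. The alternative spectrum $\lambda'$ is obtained by replacing $B$ of the blocks with $(1+\theta')/2$. All entries of both spectra lie in $[1/4,1]$.

Let $H'$ be the empirical distribution of $\lambda'$. For large $p$, it has mass at least $1/(32r)$ at each of the points associated with $\cos(j\pi/(2r))$, $0\le j\le2r$. Those with $r/4\le j\le7r/4$ number at least $\lfloor3r/2\rfloor$, and they are at least $\rho/(8r)$ apart. Surround them by open intervals of radius $\rho/(16r)$. Surround the $k-r$ outer atoms, each of mass at least $1/(8k)$, by open intervals of radius $1/(8k)$.

These intervals are disjoint, and any $k$ points miss at least $\lfloor r/2\rfloor\ge r/3$ of them. Thus

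$$d_k(H')^2\ge\frac r3\cdot2^{-13}\min\Big(\frac{\rho^2}{r^3},\frac1{k^3}\Big)\ge\varepsilon^2 .$$

Replace the $B$ blocks one at a time, and apply Lemma 3 with $m=2r$, $\zeta=1/2$ and $J=\lfloor p^{1/3}\rfloor$. Its conditions hold for large $p$, because $n\ge\lfloor0.16\sqrt p\rfloor$ and $e\rho^2n/q\le2e/100<1/16$.

Put $x=3e\rho^2n/q$, so that $x\le p^{-1/r}/6$. Since $|v_j|\le4r\rho^j$, the exponent in (11) is at most $8rx^{2r}\le1$. Consequently

$$\|Q(\lambda)-Q(\lambda')\|_{L^1}\le B\Big\{\frac{4\sqrt r\,6^{-r}}p+(J+2)2^{16r^2-J}\Big\}.$$

As $2\le r\le\lceil\log p\rceil$, this is at most $0.2$ for $p\ge p_0$. The two laws are mixtures over the null and over the alternative, respectively. Every test therefore has risk at least $1-0.2/2=0.9$. ∎

### 6.4 Proof of Theorem 4

Write $H^0=\sum_iw_i\delta_{a_i^0}$ with $a_1^0<\cdots<a^0_{k_0}$. Constants may now depend on $k,H^0,K,\alpha$. The hypotheses imply that $(1+c_n)^k/p\to0$ and $n/\sqrt p\to\infty$. In particular, $N\ge2M$ for large $p$.

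*Part* (i). Suppose that (6) holds and that $k$ is compatible, with points $a_1,\dots,a_k$. As in Sect. 6.2, the hypotheses of Lemma 2 hold for $\tilde H$, and so does (9).

Let $g$ be the smallest gap between the atoms of $H^0$, with $g=1$ if $k_0=1$. Since $W_2(\tilde H,H_p)\le Cn^{-1/2}$, we may choose $\delta$ so that, for large $p$, $\tilde H$ has mass at least $w_i/2$ within $g/8$ of each $a_i^0$.

If some $a_i^0$ had no $a_j$ within $g/4$, then $\int f\,d\tilde H\ge C^{-1}(1+c_n)^{-k}$. This contradicts (9) for large $p$. So $k_0$ of the points $a_j$ are at least $g/2$ apart, and every $t$ is at distance at least $g/4$ from $k_0-1=k-\ell$ of them.

On the support of $\tilde H$, each of the other $\ell$ factors of $f(t)$ is at least $\min_j(t-a_j)^2/(5\eta^2)$. Jensen's inequality and (9) now give

$$d_k(\tilde H)^{2\ell}\le Cc_n^\ell(1+c_n)^{k-\ell}/p .$$

Since $n^{-1/2}\le\varepsilon^0$, we obtain $d_k(H_p)<C\varepsilon^0$. This proves (i).

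*Part* (ii). Put $\sigma=a^0_{k_0}$ and $\rho=b_1\varepsilon^0$. Let $b_2$ be a small constant, and define

$$P(t)=P_0(t)\prod_{j=0}^{\ell-1}(t-j\rho),\qquad P_0(t)=\begin{cases}1,&n>b_2p,\\ \prod_{i<k_0}(t+1-a_i^0/\sigma),&n\le b_2p.\end{cases}$$

Let $\theta$ list the roots of $P^2$, and let $\theta'$ list the roots of $P^2-b_3^2\rho^{2\ell}$, both with multiplicity. The two polynomials differ only in their constant terms. Hence $v_j=0$ for $j<2\deg P$.

As $\rho\to0$, we have $\rho^{-\ell}P(\rho t)\to P_0(0)\prod_{j<\ell}(t-j)$ locally uniformly. Fix $b_3$ small. For large $p$, each equation $P=\pm b_3\rho^\ell$ then has $\ell$ real roots of size $O(\rho)$, and one real root tending to each root of $P_0$. Thus $\theta'$ is real. The $3\ell$ distinct values of size $O(\rho)$ in $\theta$ and $\theta'$ are separated by a constant multiple of $\rho$.

Start from a spectrum in which $a_i^0$ has multiplicity $w_ip+O(1)$. Let $B=\lfloor b_4p\rfloor$ with $b_4$ small. Form $2B$ blocks $\sigma(1+\theta)$, taking each entry from the nearest atom of $H^0$. This leaves $q\ge w_{k_0}p/2$ further entries equal to $\sigma$. The resulting spectrum $\lambda$ has order $k_0-1+\ell=k$.

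Obtain $\lambda'$ by replacing $B$ blocks with $\sigma(1+\theta')$. For large $p$ all entries lie in $(0,1)$, and both empirical distributions converge to $H^0$ in $W_2$. The second has at least $k+1$ atoms whose masses are bounded below and whose gaps are at least a constant multiple of $\rho$. Its distance $d_k$ is therefore at least $\rho/C$.

Apply Lemma 3 to each replacement, with $J=\lfloor p^{1/3}\rfloor$.

If $n>b_2p$, all entries of $\theta$ and $\theta'$ are $O(\rho)$, and $\rho^2\max(1,n/q)\to0$. The first term of (11) is then at most $C(\rho^2/c_n)^\ell$.

If $n\le b_2p$, the entries stay in a compact subinterval of $(-1,1)$, and $en/q\le1$ for small $b_2$. On the circle $|z|=2$ we have $|P(z)|\ge1$ and

$$\sum_{j\ge1}\frac{v_j}{jz^j}=-\log\Big(1-\frac{b_3^2\rho^{2\ell}}{P(z)^2}\Big).$$

Hence $|v_j|\le Cj2^j\rho^{2\ell}$, while $v_j=0$ for $j<2k$. For small $b_2$, the first term of (11) is at most $C\rho^{2\ell}c_n^{-k}$.

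In both cases $\zeta<1$ can be held fixed, so the second term of (11) is $o(1/p)$. Summing over the $B$ replacements gives

$$\|Q(\lambda)-Q(\lambda')\|_{L^1}\le\frac{Cp\rho^{2\ell}}{c_n^\ell(1+c_n)^{k-\ell}}+o(1)=Cb_1^{2\ell}+o(1),$$

where $C$ does not depend on $b_1$. For small $b_1$ and large $p$ this is at most $0.2$, and (ii) follows. ∎
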